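# A Short Convergence Proof for the Extended Mehrotra Corrector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarre and Wechs proposed an infeasible-interior-point method that combines a predictor and several Mehrotra correctors by means of a small linear subprogram. We give a short, self-contained proof of their convergence theorem. The assumptions are theirs: a constraint matrix of full row rank, a start in a wide neighborhood of the central path, their parameter ranges, and a common primal and dual step length. The method stops after finitely many iterations, either at an approximate solution or because a prescribed norm bound is exceeded, and its error measure converges linearly until then. The main simplification is that the constraints of the subprogram already bound the combined direction, so that no corrector has to be estimated. As a by-product, the bound on the rate is independent of the number of correctors.

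**AMS subject classification:** 90C05, 90C51.

**Key words.** Linear program, infeasible-interior-point method, multiple correctors.

## 1. Introduction

Jarre and Wechs [2] repeat the corrector step of Mehrotra [4] and determine the weights of the resulting directions from a linear subprogram. Their main result [2, Theorem 1] is the finite termination of this method, which they establish together with a linear rate. Their proof, the only one known to us, follows the framework of Kojima, Megiddo and Mizuno [3]. It represents the directions by orthogonal projections, bounds the correctors recursively, derives a chain of identities for the duality gap, and ends with a separate proposition on perturbed recursions.

We prove both assertions without these tools. The outline of [2] is kept, but the work inside it changes.

- The correctors are never estimated. The subprogram makes $2n$ numbers nonnegative and bounds their sum, and this bounds the combined direction (Lemma 1).
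- The projections and the gap identities [2, (21)–(23), (40)–(47)] are not needed. Only the predictor is analyzed, using orthogonality and the inequality $4ab\le(a+b)^2$.
- A single contracting quantity replaces [2, Proposition 1].

The elementary devices used here are not new. The orthogonality argument is standard for infeasible methods, see Zhang [10], Mizuno [6] and Wright [9, Chapter 6]. The inequality $4ab\le(a+b)^2$ is used in a similar way in [7]. Bounding nonnegative products by their sum is how feasible points are compared with central ones, see [8, Lemma 16] and [2, Section 3.1]. Here it is applied to the solution of the subprogram.

The closest later work is that of Mehrotra and Li [5]. They give convergence conditions for a related method in which correctors of any origin are combined by a small linear program, so we claim no priority for admitting general correctors. We have not compared our argument with the full text of [5]. Another way of weighting correctors is studied in [1]. No result from these papers is used in the proof.

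### 1.1 Notation

We write $X=\operatorname{diag}(x)$, and likewise $S$ and $\Delta X$. The vector of ones is $e$, norms are Euclidean, and inequalities between vectors hold componentwise.

### 1.2 Problem formulation

Let $A\in\mathbb R^{m\times n}$ have full row rank, and consider the pair

$$\min\{c^Tx \mid Ax=b,\ x\ge0\},\qquad \max\{b^Ty \mid A^Ty+s=c,\ s\ge0\}. \tag{1}$$

Neither problem is assumed to be feasible. For any point $(x,y,s)$ let

$$p=b-Ax,\qquad q=c-A^Ty-s,\qquad g=c^Tx-b^Ty,\qquad \mu=x^Ts/n. \tag{2}$$

Substituting $s=c-q-A^Ty$ gives, regardless of the signs of $x$ and $s$,

$$x^Ts-g=p^Ty-q^Tx. \tag{3}$$

## 2. The Search Direction

At a point with $x,s>0$, each vector $r^{(l)}\in\mathbb R^n$ determines a unique Newton direction by

$$A\Delta x^{(l)}=p,\qquad A^T\Delta y^{(l)}+\Delta s^{(l)}=q,\qquad S\Delta x^{(l)}+X\Delta s^{(l)}=r^{(l)}. \tag{4}$$

Given $j$ such directions and weights $\rho\in\mathbb R^j$, put $\bar\rho=\sum_l\rho_l$ and $\Delta x(\rho)=\sum_l\rho_l\Delta x^{(l)}$. Define $\Delta y(\rho)$, $\Delta s(\rho)$ and $r(\rho)$ in the same way. The subprogram of [2] is to maximize $t$ over all $(\rho,t)$ with

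$$c^T(x+\Delta x(\rho))-b^T(y+\Delta y(\rho))\le(1-t)\bar\mu, \tag{5}$$

$$e^Tr(\rho)\le(\beta_{12}-1)\,t\,x^Ts, \tag{6}$$

$$\rho\ge0,\qquad t\le\bar\rho\le1, \tag{7}$$

$$x+\Delta x(\rho)\ge(1-t)\hat x,\qquad s+\Delta s(\rho)\ge(1-t)\hat s. \tag{8}$$

The data $\bar\mu$, $\beta_{12}<1$ and $\hat x,\hat s\ge0$ are specified in Section 3. Every feasible point with $t\ge0$ satisfies $e^Tr(\rho)\le0$ and keeps $x+\Delta x(\rho)$ and $s+\Delta s(\rho)$ nonnegative. These two facts suffice to bound the direction.

**Lemma 1 (The subprogram bounds its solutions)**
*Let $x,s>0$ and $Xs\ge\gamma\mu e$ with $\gamma>0$. Suppose that $x+\Delta x\ge0$, $s+\Delta s\ge0$, and that $r=S\Delta x+X\Delta s$ satisfies $e^Tr\le0$. Then, with $B=4n^2/\gamma$,*

$$r\ge-2Xs,\qquad |\Delta x_i\Delta s_i|\le B\mu\ \text{ for all } i,\qquad (x+\Delta x,\,s+\Delta s)\le\frac{2n}{\gamma}\,(x,s).$$

**Proof:** The $2n$ numbers $s_i(x_i+\Delta x_i)$ and $x_i(s_i+\Delta s_i)$ are nonnegative. The two with index $i$ add up to $2x_is_i+r_i$, which proves the first claim. All of them add up to at most $2n\mu$, so each lies in $[0,2n\mu]$. Division by $x_is_i\ge\gamma\mu$ proves the third claim. Since $x_is_i$ also lies in $[0,2n\mu]$, we have $|s_i\Delta x_i|,\,|x_i\Delta s_i|\le2n\mu$. Multiplying these two bounds and dividing by $x_is_i$ proves the second claim. #

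## 3. The Long Step Method

The following is Algorithm 2 of [2], except that Step 3b) allows more freedom.

**Algorithm 1**

START: Choose $x,s>0$, a vector $y$, an integer $\bar j\ge1$, and positive numbers $\omega^\star,\epsilon^\star,\epsilon_p,\epsilon_d,\gamma_p,\gamma_d$. Set $\tilde\mu=\tilde\mu_0=\max\{\gamma_p\|p\|,\gamma_d\|q\|\}$. Choose parameters with

$$0<\gamma<\hat\gamma<1,\qquad \gamma<\beta_{11}<\beta_{12}<1,\qquad \beta_{11}^2\le\frac{\gamma}{2n},\qquad \gamma\le\frac{n\min_i x_is_i}{\max\{x^Ts,\tilde\mu\}}. \tag{9}$$

1) Set $\bar\mu=\max\{g,\,x^Ts,\,\tilde\mu\}$ and $\nu=\max\{\mu,\,\tilde\mu/n\}$. STOP if $\bar\mu<\epsilon^\star$, $\|p\|<\epsilon_p$ and $\|q\|<\epsilon_d$. Also STOP if $\|(x,s)\|>\omega^\star$.

2) Set $r^{(1)}=\beta_{11}\mu e-Xs$. Call an index $i$ *small* if $x_is_i<\hat\gamma\nu$. Set $(\hat x_i,\hat s_i)=\frac12(x_i,s_i)$ for small $i$, and $\hat x_i=\hat s_i=0$ otherwise.

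3) For $j=1,\dots,\bar j$:

   a) Solve (4) for $l=j$, and find an optimal solution $(\rho,t)$ of (5)–(8).

   b) Choose any vector $r^{(j+1)}$ with
   $$r^{(j+1)}_i\ge\beta_{11}\mu-x_is_i\quad\text{for all small } i. \tag{10}$$

4) With the last $\rho$, set $(\Delta x,\Delta y,\Delta s)=(\Delta x(\rho),\Delta y(\rho),\Delta s(\rho))$. Let $\bar\alpha$ be the largest $\alpha\in[0,1]$ with
$$(X+\alpha\Delta X)(s+\alpha\Delta s)\ge\frac\gamma n\max\big\{(1-\alpha\bar\rho)\tilde\mu,\ (x+\alpha\Delta x)^T(s+\alpha\Delta s)\big\}\,e. \tag{11}$$

5) Set $(x^+,y^+,s^+)=(x,y,s)+\bar\alpha(\Delta x,\Delta y,\Delta s)$ and $\tilde\mu^+=(1-\bar\alpha\bar\rho)\tilde\mu$. Return to Step 1) with these values.

**Comments**

In [2], Step 3b) forms a truncated Mehrotra corrector $u^{(j)}$. It then takes $r_i^{(j+1)}=\max\{u_i^{(j)},\,\beta_{11}\mu-x_is_i\}$ for small $i$ and $r_i^{(j+1)}=u_i^{(j)}$ otherwise. Hence (10) holds, and the method of [2] is a special case of Algorithm 1. The formula for $u^{(j)}$ requires $\bar\rho>0$, which is shown in Part 2 of the proof below.

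### 3.1 Basic properties

Whenever Step 1) is reached,

$$x,s\ge0,\qquad Xs\ge\gamma\nu e\ge\gamma\mu e,\qquad \tilde\mu=\max\{\gamma_p\|p\|,\gamma_d\|q\|\}\le\tilde\mu_0. \tag{12}$$

At the start this holds by (9). Suppose that it holds for the current iterate.

If some $x_is_i$ vanishes, then $\nu=0$. In that case $p=q=0$, and $\bar\mu=0$ by (3), so the algorithm stops.

Otherwise $x,s>0$ and (4) is solvable. The subprogram has the feasible point $(\rho,t)=(0,0)$, so by (7) it has an optimal solution, and $0\le t\le\bar\rho\le1$. Condition (11) is closed and holds for $\alpha=0$, so $\bar\alpha$ exists. Now (12) for the next iterate follows from (8), (11) and $(p^+,q^+)=(1-\bar\alpha\bar\rho)(p,q)$.

Finally, let $\bar p=A^T(AA^T)^{-1}p$, so that $A\bar p=p$. By (12),

$$\|\bar p\|,\ \|q\|\le\kappa\tilde\mu,\qquad\text{where }\ \kappa=\max\{\|A^T(AA^T)^{-1}\|/\gamma_p,\ 1/\gamma_d\}. \tag{13}$$

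### 3.2 Global convergence

**Theorem 1**
*Let $A$ have full row rank and let (9) hold. Then Algorithm 1 terminates after finitely many iterations. Its last iterate either satisfies $\bar\mu<\epsilon^\star$, $\|Ax-b\|<\epsilon_p$ and $\|A^Ty+s-c\|<\epsilon_d$, or it satisfies $\|(x,s)\|>\omega^\star$.*

*Moreover, there are $M>0$ and $c_M\in(0,1)$ such that the value of $\bar\mu$ at the $k$-th iterate satisfies*

$$\bar\mu_k\le M\,c_M^{\,k}$$

*for every iterate generated. The constants may depend on the data, the starting point, $\omega^\star$, $\gamma_p$, $\gamma_d$ and the parameters in (9). They do not depend on $\epsilon^\star,\epsilon_p,\epsilon_d$, on $\bar j$, or on the choices in Step 3).*

**Proof of Theorem 1:** Consider an iteration that does not stop in Step 1). Then $x,s>0$ and $\|(x,s)\|\le\omega^\star$.

**1. Size of the predictor**

By (12) we have $\tilde\mu\le nx_is_i/\gamma$. Hence (13) gives $|\bar p_i|\le Lx_i$ and $|q_i|\le Ls_i$ with $L=\kappa n\omega^\star/\gamma$. Put

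$$\xi=X^{-1}(\Delta x^{(1)}-\bar p),\qquad \eta=S^{-1}(\Delta s^{(1)}-q).$$

By (4), $X\xi$ lies in the null space of $A$ and $S\eta$ in the range of $A^T$, so $\sum_l x_ls_l\xi_l\eta_l=0$. The last equation of (4) gives

$$|\xi_i+\eta_i|=\Big|\frac{\beta_{11}\mu}{x_is_i}-1-\frac{\bar p_i}{x_i}-\frac{q_i}{s_i}\Big|\le\frac1\gamma+2L.$$

Therefore, for each $i$,

$$\gamma\mu(\xi_i^2+\eta_i^2)\le\sum_l x_ls_l(\xi_l^2+\eta_l^2)=\sum_l x_ls_l(\xi_l+\eta_l)^2\le n\mu\Big(\frac1\gamma+2L\Big)^2.$$

With $K=L+\sqrt{n/\gamma}\,(1/\gamma+2L)>1$ we obtain

$$\Delta x^{(1)}\ge-Kx,\qquad \Delta s^{(1)}\ge-Ks. \tag{14}$$

**2. Value of the subprogram**

Let $(x',y',s')$ be the point reached by the full predictor step. It has zero residuals, so its gap is $g'=x'^Ts'$ by (3). By (4), $s_ix_i'+x_is_i'=x_is_i+\beta_{11}\mu$. The inequality $4ab\le(a+b)^2$ holds for all real $a,b$, and gives

$$x_i's_i'\le\frac{(x_is_i+\beta_{11}\mu)^2}{4x_is_i}\le\frac{x_is_i}{2}+\frac{\beta_{11}^2\mu}{2\gamma}\le\frac{x_is_i}2+\frac\mu4 .$$

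Summation yields $g'\le\frac34x^Ts\le\frac34\bar\mu$.

As in [2], take $\rho=(\lambda,0,\dots,0)$ with $\lambda=1/(2K)$, and $t=\hat t:=\lambda/4$. The left side of (5) is $(1-\lambda)g+\lambda g'\le(1-\hat t)\bar\mu$. The left side of (6) is $(\beta_{11}-1)\lambda x^Ts\le(\beta_{12}-1)\hat t\,x^Ts$. Condition (7) is clear. Condition (8) holds because its left sides are at least $x/2$ and $s/2$ by (14). Thus every optimal solution in Step 3a) satisfies $\bar\rho\ge t\ge\hat t$.

**3. Length of the step**

Lemma 1 applies to the direction of Step 4), with $r=r(\rho)$. Let

$$\hat\alpha=\min\Big\{\frac{\hat\gamma-\gamma}{3},\ \frac{(\beta_{11}-\gamma)\hat t}{2B}\Big\},\qquad \theta=\hat\alpha\bar\rho .$$

We claim that for all $i$,

$$x_is_i+\hat\alpha r_i\ge(1-\theta)\gamma\nu+\theta\beta_{11}\mu. \tag{15}$$

If $i$ is small, then (10) and the choice of $r^{(1)}$ give $r_i\ge\bar\rho(\beta_{11}\mu-x_is_i)$, and (15) follows from $x_is_i\ge\gamma\nu$. Otherwise $r_i\ge-2x_is_i$ shows that the left side is at least $(1-2\hat\alpha)\hat\gamma\nu\ge(\gamma+\hat\alpha)\nu$. The right side is at most $(\gamma+\hat\alpha)\nu$, since $\mu\le\nu$ and $\theta\le\hat\alpha$. This proves (15).

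Put $w=(1-\theta)\nu+\theta\mu+\hat\alpha^2B\mu$. From (15), Lemma 1 and $\theta(\beta_{11}-\gamma)\ge2\hat\alpha^2B$ we get

$$(x_i+\hat\alpha\Delta x_i)(s_i+\hat\alpha\Delta s_i)\ge(1-\theta)\gamma\nu+\theta\beta_{11}\mu-\hat\alpha^2B\mu\ge\gamma w.$$

On the other hand, $nw\ge(1-\theta)\tilde\mu$. By $e^Tr\le0$ and Lemma 1, also

$$nw\ge n\mu+n\hat\alpha^2B\mu\ge(x+\hat\alpha\Delta x)^T(s+\hat\alpha\Delta s).$$

Hence $\hat\alpha$ satisfies (11), and $\bar\alpha\ge\hat\alpha$.

**4. Contraction**

Let $\delta=\hat\alpha\hat t\in(0,1)$. Step 5) and (5) give

$$\tilde\mu^+\le(1-\delta)\tilde\mu,\qquad g^+\le(1-\bar\alpha)g+\bar\alpha(1-t)\bar\mu\le(1-\delta)\bar\mu .$$

By Lemma 1, $\|(x^+,s^+)\|\le\omega:=2n\omega^\star/\gamma$. Using (3) and (13) at the new point,

$$(x^+)^Ts^+-g^+=(\bar p^+)^T(c-q^+-s^+)-(q^+)^Tx^+\le C\tilde\mu,\qquad C:=\kappa(\|c\|+\kappa\tilde\mu_0+2\omega).$$

Thus $\bar\mu^+\le(1-\delta)\bar\mu+C\tilde\mu$. The quantity $\Phi=\bar\mu+(2C/\delta)\tilde\mu$ therefore contracts:

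$$\Phi^+\le(1-\delta)\bar\mu+C\tilde\mu+\frac{2C}{\delta}(1-\delta)\tilde\mu\le\Big(1-\frac\delta2\Big)\Phi .$$

This proves the rate with $M=\Phi_0$ and $c_M=1-\delta/2$. By (12), the algorithm stops at the latest when $\bar\mu_k<\min\{\epsilon^\star,\gamma_p\epsilon_p,\gamma_d\epsilon_d\}$, and this happens for a finite $k$. #

### 3.3 Concluding remarks

The proof uses only that the final $(\rho,t)$ is feasible for (5)–(8) with $t\ge\hat t$. So $\bar j$ may vary between iterations, and the subprogram may be solved inexactly, provided that the result is feasible and at least as good as the optimum for the predictor alone. Of the bound $\beta_{11}^2\le\gamma/(2n)$, only $\beta_{11}^2\le\gamma/2$ is needed.

As in [2], the theorem gives no polynomial complexity bound. It also does not cover the variant implemented in [2, Section 4.3], which uses different primal and dual step lengths.
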